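\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Pb}{\mathbb P}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\dist}[2]{\operatorname{dist}\left(#1;#2\right)}
\newcommand{\ball}[2]{{\rm B}(#1;#2)}
\newcommand{\cball}[2]{{\rm B}[#1;#2]}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Liplsc}{\operatorname{Liplsc}}
\newcommand{\SFP}{{\rm SFP}}

\title{On a sharp integral condition for the Lipschitzian behaviour of solution maps to degenerate ``split'' feasibility problems}
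\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uderzo derived local solvability, an error bound and the Aubin property for parameterized ``split'' feasibility problems from a dual regularity condition, which keeps the subgradients of the residual away from zero. This paper determines how far that condition can be weakened. Let $\varepsilon(a)$ be the largest residual compatible with a subgradient of norm less than $a$. Dual regularity forces $\varepsilon$ to vanish near zero. We show that, for data depending in a $C^{1,1}$ way on a parameter in a normed space, the Aubin property already follows from $\int_0\sqrt{\varepsilon(a)}\,a^{-2}da<\infty$. In particular, any uniform H\"older error bound of exponent greater than $1/2$ gives Lipschitzian behaviour. There is an analogous test for every smoothness modulus, and each test is shown to be optimal. At and below the exponent $1/2$ the optimal moduli of continuity are found. The critical one is $h\log^2h$, and it improves to $h$ for semialgebraic data. For a strongly convex constraint set and a surjective operator, local solvability alone is equivalent to Lipschitz continuity.
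\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be real normed spaces and let $(P,d)$ be a metric space. Maps $A:P\times\X\to\Y$, $C:P\rightrightarrows\X$ and $Q:P\rightrightarrows\Y$ define a family of ``split'' feasibility problems in the sense of Censor and Elfving \cite{CE},
\[
 \text{find } x\in C(p):\ A(p,x)\in Q(p), \tag{$\SFP_p$}
\]
whose solution map is
\[
 \Sigma(p)=C(p)\cap A(p,\cdot)^{-1}(Q(p)).
\]
We ask under which qualification condition $\Sigma$ behaves in a Lipschitzian way near a point $(\bar p,\bar x)$ of its graph.

In finite dimensions, for fixed sets and arbitrary perturbations of the matrix (and of a right-hand side), Huong, Xu and Yen \cite{HXY1,HXY2} characterized the Aubin property by coderivatives. General families were studied by Uderzo \cite{U1}. His central result \cite[Theorem 3.1]{U1} says that a dual regularity condition (DRC) implies local solvability and a linear error bound which is uniform in $p$. His conditions for Lipschitz lower semicontinuity, calmness and the Aubin property \cite[Theorems 3.2--3.4 and 4.1]{U1} are deduced from this bound, which is also the basis of the sequel \cite{U2}. For general constraint systems, uniform linear error bounds are studied as Robinson stability in \cite{GM} and as uniform subregularity in \cite{CK}.

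A linear error bound fails when curved constraints are tangent. Nonlinear error bounds \cite{AC,BNPS,CM} remain available in that case. However, inserting a bound of exponent $\gamma<1$ into the usual argument gives only H\"older continuity of $\Sigma$, with the same exponent. We show that this loss can often be avoided entirely, and we identify the exact threshold.

\subsection{Outline, methodology and contributions}

Section 2 collects preliminaries. Section 3 introduces the \emph{degeneracy profile} $\varepsilon$ of a family. Under (DRC) one has $\varepsilon(a)=0$ for small $a$. Theorem \ref{thm:eb} extends \cite[Theorem 3.1]{U1}, in the same setting, to all families with $\int_0\varepsilon(a)a^{-2}da<\infty$.

The main results are in Section 4, where $p$ varies in a normed space. The smoothness of the data is measured by a modulus $\omega$, and a function $K$ is defined by $K(h\omega(h))=\omega(h)$, $K(0)=0$. Theorem \ref{thm:main} states that
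\[
 \int_0\frac{K(\varepsilon(a))}{a^2}\,da<\infty
\]
implies the Aubin property. Theorem \ref{thm:sharp} states that every bound on $\varepsilon$ for which the integral diverges is met by a family whose solution map is neither calm nor Lipschitz lower semicontinuous. The principal cases are the following.
\[
\begin{array}{l|c|c}
\text{dependence on }p & \text{optimal condition} & \text{admissible error bound exponents}\\ \hline
\text{Lipschitz} & \varepsilon=0\text{ near }0 & \gamma=1\\[2pt]
C^{1,\alpha} & \int_0\varepsilon(a)^{\alpha/(1+\alpha)}a^{-2}da<\infty & \gamma>1/(1+\alpha)\\[2pt]
C^{1,1} & \int_0\sqrt{\varepsilon(a)}\,a^{-2}da<\infty & \gamma>1/2
\end{array}
\]
The results of \cite{U1} correspond to sufficiency in the first row. Optimality refers to the class of all families with given bounds. We do not claim that the test is necessary for each individual family. Section 5 describes what happens at and below the threshold for $C^{1,1}$ data.

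Two known ideas are used. The proof of Theorem \ref{thm:eb} is a parametric version of the change-of-function method for nonlinear error bounds \cite{AC,CM}, and no novelty is claimed for the method. Comparing difference quotients along a ray is the idea behind the Robinson--Ursescu theorem \cite{R} and its extension by Jourani \cite{J} to Rolewicz's paraconvex multifunctions; the dyadic form of such comparisons goes back to Zygmund \cite{Z}. In \cite{J,R} exact or approximate convexity of the graph is a hypothesis. Here it is assumed only for the data, and a degenerate intersection need not inherit it. To our knowledge, the sharp balance between degeneracy and smoothness found in Sections 4 and 5 is new.

\subsection{Notations}

We follow the notation of \cite{U1}. Open and closed balls are written $\ball xr$ and $\cball xr$, and $\cball{\Omega}{r}=\{x:\dist x\Omega\le r\}$, with $\dist x\varnothing=+\infty$. The excess is ${\rm exc}(\Omega;S)=\sup_{x\in\Omega}\dist xS$. The unit ball and sphere of a dual space are $\mathbb B^*$ and $\mathbb S^*$, and ${\rm N}(x;\Omega)$ is the normal cone of convex analysis. We write $A_p=A(p,\cdot)$ and $[r]_+=\max\{r,0\}$. The abbreviation l.s.c.\ means lower semicontinuous.

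\section{Preliminaries}

The standing assumptions are those of \cite{U1}:
\begin{itemize}
\item[$(a_0)$] $\X$ is complete;
\item[$(a_1)$] all the sets $C(p)$ and $Q(p)$ are nonempty, closed and convex;
\item[$(a_2)$] each $A_p$ is linear and bounded.
\end{itemize}
A pair $(\bar p,\bar x)\in\gph\Sigma$ is fixed throughout.

\subsection{Solution map scalarization}

The residual
\[
 \nu(p,x)=\dist{A_px}{Q(p)}+\dist x{C(p)}
\]
is convex and continuous in $x$, and it vanishes exactly on $\gph\Sigma$. Hypotheses (i)--(iii) of \cite[Theorem 3.1]{U1} will be cited as
\begin{itemize}
\item[(H)] as $p\to\bar p$, one has $\dist{\bar x}{C(p)}\to0$, $\dist{A_{\bar p}\bar x}{Q(p)}\to0$ and $A_p\bar x\to A_{\bar p}\bar x$.
\end{itemize}
By the triangle inequality, (H) implies $\nu(p,\bar x)\to0$.

\subsection{Lipschitzian properties}

\begin{definition}
Consider the inequality
\begin{equation}\label{eq:lip}
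 \dist x{\Sigma(p')}\le\ell\, d(p,p').
\end{equation}
The map $\Sigma$ has the \emph{Aubin property} around $(\bar p,\bar x)$ if, for some $\ell$, \eqref{eq:lip} holds for all $(p,x)\in\gph\Sigma$ near $(\bar p,\bar x)$ and all $p'$ near $\bar p$. It is \emph{calm} at $(\bar p,\bar x)$ if this is required only for $p'=\bar p$. It is \emph{Lipschitz l.s.c.}\ there if this is required only for $(p,x)=(\bar p,\bar x)$. The infima of the admissible $\ell$ in the first and the last case are the exact bounds $\Lip(\Sigma;\bar p,\bar x)$ and $\Liplsc(\Sigma;\bar p,\bar x)$.
\end{definition}

The same terms apply to any multifunction. We say that the family has \emph{Lipschitzian data} if $C$ and $Q$ have the Aubin property around $(\bar p,\bar x)$ and $(\bar p,A_{\bar p}\bar x)$, and $A$ is Lipschitz around $(\bar p,\bar x)$. These are the assumptions on the data in \cite[Theorem 3.4]{U1}, and they imply (H). If $\ell$ exceeds the sum of the three exact bounds, then
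\begin{equation}\label{eq:lipdata}
 \nu(p',x)\le\|A_{p'}x-A_px\|+\dist{A_px}{Q(p')}+\dist x{C(p')}\le\ell\,d(p,p')
\end{equation}
for $(p,x)\in\gph\Sigma$ near $(\bar p,\bar x)$ and $p'$ near $\bar p$.

\subsection{Tools from convex analysis}

For a nonempty closed convex set $\Omega$, the subdifferential of $\dist\cdot\Omega$ at $z$ is
\[
 D(z;\Omega)=\begin{cases}
 {\rm N}(z;\Omega)\cap\mathbb B^*, & z\in\Omega,\\
 {\rm N}\big(z;\cball{\Omega}{\dist z\Omega}\big)\cap\mathbb S^*, & z\notin\Omega.
 \end{cases}
\]
The sum and chain rules for continuous convex functions give $\partial\nu(p,\cdot)(x)=A_p^*D(A_px;Q(p))+D(x;C(p))$; see \cite[Chapter 3]{MN}. Put
\[
 s(p,x)=\inf\big\{\|x^*\|:\ x^*\in A_p^*D(A_px;Q(p))+D(x;C(p))\big\}.
\]
If $\Sigma(p)\neq\varnothing$, the subgradient inequality yields
\begin{equation}\label{eq:subgr}
 \nu(p,x)\le s(p,x)\dist x{\Sigma(p)}.
\end{equation}

In the examples, $\Y=\R^{k+1}$ carries the $\ell^1$-norm. If $F:\R^k\to\R$ is $1$-Lipschitz for the $\ell^1$-norm, then
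\begin{equation}\label{eq:epi}
 \dist{(z,t)}{\epi F}=[F(z)-t]_+ ,
\end{equation}
because $F(z)-t\le\|z-z'\|_1+|t-t'|$ for all $(z',t')\in\epi F$. If $F(0)=0$ and $F$ is $1$-Lipschitz only near the origin, then \eqref{eq:epi} holds near the origin.

\section{Solvability and error bounds under metric perturbations}

\subsection{The degeneracy profile}

Fix $\delta>0$ and let $U_\delta=\ball{\bar p}\delta\times\ball{\bar x}\delta$.

\begin{definition}
The \emph{degeneracy profile} of the family on $U_\delta$ is the nondecreasing function
\[
 \varepsilon(a)=\sup\{\nu(p,x):\ (p,x)\in U_\delta,\ s(p,x)<a\}\in[0,+\infty],\qquad a>0 .
\]
\end{definition}

Condition (DRC) asks that a certain constant $\tau(\delta)$ be positive. As shown in the proof of \cite[Theorem 3.1]{U1}, $s\ge\tau(\delta)$ at all points of $U_\delta$ where $\nu>0$. So (DRC) implies $\varepsilon(a)=0$ for $a\le\tau(\delta)$. In general, define
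\[
 E(a)=\int_0^a\frac{\varepsilon(b)}{b^2}\,db,\qquad
 \varphi(r)=\int_0^\infty\frac{\min\{r,\varepsilon(b)\}}{b^2}\,db .
\]
Splitting the second integral at $a$ gives
\begin{equation}\label{eq:phi}
 \varphi(r)\le\frac ra+E(a),\qquad\forall r\ge0,\ \forall a>0 .
\end{equation}
If $E(a)<\infty$ for some $a$, then $\varphi$ is finite, nondecreasing and, by dominated convergence, continuous, with $\varphi(0)=0$.

\begin{theorem}[Local solvability and error bound]\label{thm:eb}
Suppose that:
\begin{itemize}
\item[(i)] {\rm (H)} holds;
\item[(ii)] $E(a)<\infty$ for some $a>0$.
\end{itemize}
Put $\eta=\delta/4$. Then there is $\zeta>0$ such that:
\begin{itemize}
\item[(t)] $\Sigma(p)\cap\cball{\bar x}\eta\neq\varnothing$ for all $p\in\cball{\bar p}\zeta$;
\item[(tt)] $\dist x{\Sigma(p)}\le\varphi(\nu(p,x))$ for all $(p,x)\in\cball{\bar p}\zeta\times\cball{\bar x}\eta$.
\end{itemize}
In particular, $\dist{\bar x}{\Sigma(p)}\to0$ as $p\to\bar p$.
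\end{theorem}

\begin{proof}
Let $p\in\ball{\bar p}\delta$, $x\in\cball{\bar x}\eta$ and $g=\varphi(\nu(p,\cdot))$. We first show that
\begin{equation}\label{eq:claim}
 g(x)<2\eta\quad\Longrightarrow\quad\dist x{\Sigma(p)}\le g(x).
\end{equation}
Take $\theta\in(g(x)/(2\eta),1)$. Ekeland's principle gives $z$ with $\theta\|z-x\|\le g(x)$ and $g(z)\le g(w)+\theta\|w-z\|$ for all $w\in\X$. Since $\|z-\bar x\|<3\eta$, we have $(p,z)\in U_\delta$.

Suppose that $r=\nu(p,z)>0$, and put $\sigma=s(p,z)$. Then $\varepsilon(b)\ge r$ for all $b>\sigma$. By (ii), this forces $\sigma>0$. It also gives
\[
 \varphi(r)-\varphi(r')\ge\int_\sigma^\infty\frac{r-r'}{b^2}\,db=\frac{r-r'}\sigma,\qquad 0\le r'\le r .
\]
Hence $\nu(p,z)-\nu(p,w)\le\sigma\theta\|w-z\|$ for all $w$. So $z$ minimizes $\nu(p,\cdot)+\sigma\theta\|\cdot-z\|$, and the sum rule gives $s(p,z)\le\sigma\theta<\sigma$, a contradiction. Thus $z\in\Sigma(p)$, and \eqref{eq:claim} follows by letting $\theta\uparrow1$.

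By (H) there is $\zeta\in(0,\delta)$ with $\varphi(\nu(p,\bar x))<\eta$ on $\cball{\bar p}\zeta$. For such $p$, \eqref{eq:claim} gives $\dist{\bar x}{\Sigma(p)}<\eta$, which proves (t). It follows that $\dist x{\Sigma(p)}<2\eta$ for $x\in\cball{\bar x}\eta$. So (tt) is trivial if $g(x)\ge2\eta$, and it is \eqref{eq:claim} otherwise.
\end{proof}

Under (DRC), taking $a=\tau(\delta)$ in \eqref{eq:phi} recovers \cite[Theorem 3.1]{U1} with the same constant. For Lipschitzian data, (tt) and \eqref{eq:lipdata} give
\begin{equation}\label{eq:naive}
 \dist x{\Sigma(p')}\le\varphi(\ell\,d(p,p')),
\end{equation}
which contains \cite[Theorem 3.4]{U1} together with its estimate of the exact bound.

\begin{remark}\label{rem:holder}
Let $q>1$ and $\gamma=1-1/q$. If $\varepsilon(a)=O(a^q)$ as $a\downarrow0$, then taking $a=r^{1/q}$ in \eqref{eq:phi} gives $\varphi(r)=O(r^\gamma)$ as $r\downarrow0$. Conversely, if $\dist x{\Sigma(p)}\le\kappa\,\nu(p,x)^\gamma$ on $U_\delta$, then \eqref{eq:subgr} gives $\varepsilon(a)\le(\kappa a)^q$. Power profiles thus correspond to uniform H\"older error bounds, as in the nonparametric theory \cite{BNPS}. In the same way, a profile vanishing near zero corresponds to a uniform linear error bound.
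\end{remark}

\subsection{Limits of the metric setting}

Hypothesis (ii) of Theorem \ref{thm:eb} is the weakest bound on the profile that ensures solvability.

\begin{proposition}\label{pro:solv}
Let $\varepsilon_0:(0,1]\to[0,\infty)$ be nondecreasing, with $\int_0^1\varepsilon_0(b)b^{-2}db=\infty$. Then there is a family with $P=\X=\R$ which satisfies {\rm (H)} at $(0,0)\in\gph\Sigma$ and $\varepsilon\le\varepsilon_0$ on $(0,1]$, and for which $\Sigma(p)=\varnothing$ whenever $p\neq0$.
\end{proposition}

\begin{proof}
For $k\ge1$ let $a_k=2^{-k}$ and $r_k=\min\{a_k,\varepsilon_0(a_k)\}>0$. The divergence of the integral gives $\sum_kr_k/a_k=\infty$. Writing $r_k=\sum_{j\ge k}(r_j-r_{j+1})$ and exchanging the sums, we get $\sum_k(r_k-r_{k+1})/a_k=\infty$.

Let $f(x)=r_1-x$ for $x\le0$. For $x\ge0$, let $f$ decrease from $r_k$ to $r_{k+1}$ with slope $-a_k$, successively for $k=1,2,\dots$ The intervals used have infinite total length. So $f$ is positive, convex and $1$-Lipschitz on $\R$, and it tends to $0$ at $+\infty$.

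Take $C(p)=\R$, $A_px=(x,0)$, $Q(0)=\R\times[0,\infty)$, and $Q(p)=\epi f(\cdot+1/|p|)$ for $p\ne0$. Then (H) holds and $\nu(0,\cdot)=0$. For $p\neq0$, \eqref{eq:epi} gives $\nu(p,x)=f(x+1/|p|)>0$. If moreover $s(p,x)<a\le1$, then $s(p,x)=a_k$ for some $k\geq1$, and $\nu(p,x)\le r_k\le\varepsilon_0(a)$.
\end{proof}

\begin{example}\label{ex:power}
Let $n>1$ and $q=n/(n-1)$, and let $g:P\to[0,\infty)$ be Lipschitz with $g(\bar p)=0$. Take $C(p)=\X=\R$, $A_px=(x,0)$, $Q(p)=\epi|\cdot|^n-(0,g(p))$ and $\bar x=0$. Near $(\bar p,0)$,
\[
 \nu(p,x)=[\,|x|^n-g(p)]_+,\qquad\Sigma(p)=[-g(p)^{1/n},g(p)^{1/n}].
\]
Where $\nu>0$ one has $s=n|x|^{n-1}$. Hence $0<\varepsilon(a)\le a^q$ for small $\delta$, and (DRC) fails. The choice $P=[0,\infty)$, $g(p)=p$ shows that the exponent $1-1/q=1/n$ given by \eqref{eq:naive} cannot be improved for metric parameters, even if the data are affine in $p$.
\end{example}

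\section{The Aubin property with perturbations in a normed space}

From now on $P=\Pb$ is a normed space. Only a neighbourhood of $\bar p$ matters. For $t\in[0,1]$ we write $p_t=(1-t)p_0+tp_1$ and $x_t=(1-t)x_0+tx_1$.

\subsection{Semiconvex families}

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(h)/h$ is nonincreasing. Constant functions are allowed. A modulus is continuous, and $h\mapsto h\omega(h)$ is an increasing bijection of $(0,\infty)$. We may therefore define a nondecreasing function $K$ by
\[
 K(h\omega(h))=\omega(h),\qquad K(0)=0,\qquad K(+\infty)=+\infty .
\]
For $r=h\omega(h)$, both $K(r)^2/r=\omega(h)/h$ and $K(r)/r=1/h$ are nonincreasing in $r$. Consequently
\begin{equation}\label{eq:K}
 K(\lambda r)\le\sqrt\lambda\,K(r)\quad(\lambda\ge1),\qquad
 K\Big(\sum_jr_j\Big)\le\sum_jK(r_j)
\end{equation}
for every convergent series with nonnegative terms. If $\omega(h)=h^\alpha$ with $0<\alpha\le1$, then $K(r)=r^{\alpha/(1+\alpha)}$. Multiplying $\omega$ by a constant changes $K$ only within constant factors.

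\begin{definition}
Let $\omega$ be a modulus and $L\ge0$. The family is \emph{$(\omega,L)$-semiconvex} if
\begin{equation}\label{eq:sc}
 \nu(p_t,x_t)\le t\,h\,\big(\omega(h)+L\|x_1-x_0\|\big),\qquad\forall t\in[0,1],
\end{equation}
whenever $(p_0,x_0),(p_1,x_1)\in\gph\Sigma$ are near $(\bar p,\bar x)$ and $h=\|p_1-p_0\|>0$.
\end{definition}

This is not a qualification condition. It can be checked on $C$, $Q$ and $A$ separately.

\begin{proposition}\label{pro:sc}
{\rm (a)} A family with Lipschitzian data is $(\omega,0)$-semiconvex with $\omega\equiv2\ell$, where $\ell$ is as in \eqref{eq:lipdata}.

{\rm (b)} Suppose that, for $p_0\ne p_1$ near $\bar p$, $h=\|p_1-p_0\|$ and $t\in[0,1]$,
\begin{gather}
 {\rm exc}\big((1-t)F(p_0)+tF(p_1);F(p_t)\big)\le th\omega(h)\quad\text{for }F=C\text{ and }F=Q,\label{eq:scF}\\
 \|(1-t)A_{p_0}+tA_{p_1}-A_{p_t}\|\le th\omega(h),\qquad\|A_{p_1}-A_{p_0}\|\le Lh.\label{eq:scA}
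\end{gather}
Then the family is $((3+\|\bar x\|)\omega,L)$-semiconvex.
\end{proposition}

\begin{proof}
(a) By convexity in $x$ and \eqref{eq:lipdata},
\[
 \nu(p_t,x_t)\le(1-t)\nu(p_t,x_0)+t\nu(p_t,x_1)\le2t(1-t)\ell h .
\]
(b) For $x_i\in\Sigma(p_i)$, the identity
\[
 (1-t)A_{p_0}x_0+tA_{p_1}x_1=[(1-t)A_{p_0}+tA_{p_1}]x_t+t(1-t)(A_{p_1}-A_{p_0})(x_1-x_0)
\]
gives
\begin{equation}\label{eq:Qdefect}
 \dist{A_{p_t}x_t}{Q(p_t)}\le(1+\|x_t\|)\,th\omega(h)+Lth\|x_1-x_0\|.
\end{equation}
Add $\dist{x_t}{C(p_t)}\le th\omega(h)$ and use $\|x_t\|\le\|\bar x\|+1$.
\end{proof}

If a map $b$ has a derivative with modulus of continuity $\omega$, then integration along the segment gives
\begin{equation}\label{eq:taylor}
 \|(1-t)b(p_0)+tb(p_1)-b(p_t)\|\le t(1-t)h\omega(h).
\end{equation}
So \eqref{eq:scA} holds locally, for some $L$, if $p\mapsto A_p$ is such a map. Likewise, \eqref{eq:scF} holds if $F$ is the sum of such a map and a multifunction with convex graph, for instance a fixed convex set. No smoothness of the sets themselves is needed.

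\subsection{The integral condition}

\begin{lemma}\label{lem:ray}
Let the family be $(\omega,L)$-semiconvex and satisfy the hypotheses of Theorem \ref{thm:eb}. Then there is $\rho\in(0,1]$, with $2\rho\le\zeta$, having the following property. For all $(p,x)\in\gph\Sigma\cap(\cball{\bar p}\rho\times\cball{\bar x}\rho)$ and all unit vectors $u\in\Pb$, the quotient
\[
 m(h)=\frac{\dist x{\Sigma(p+hu)}}h
\]
satisfies $hm(h)\le\eta$ and
\begin{equation}\label{eq:ray}
 m(h')\le m(h)+\frac{\varphi\big(h'[\omega(h)+Lh\,m(h)]\big)}{h'},\qquad0<h'\le h\le\rho .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\zeta'\le\zeta$ and $\eta'\le\eta$ such that \eqref{eq:sc} holds for pairs in $\cball{\bar p}{\zeta'}\times\cball{\bar x}{\eta'}$. By Theorem \ref{thm:eb}, there is $\rho\le\min\{1,\zeta'/2,\eta'/3\}$ such that $\dist{\bar x}{\Sigma(p')}<\eta'/3$ for $p'\in\cball{\bar p}{2\rho}$. Then $hm(h)<2\eta'/3$.

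Let $(p_0,x_0)=(p,x)$, $p_1=p+hu$ and $t=h'/h$. Take $x_1\in\Sigma(p_1)$ with $\|x_1-x\|<2\eta'/3$. Then $x_1,x_t\in\cball{\bar x}{\eta'}$ and $p_t=p+h'u$. Theorem \ref{thm:eb}(tt) and \eqref{eq:sc} give
\[
 h'm(h')\le\|x_t-x\|+\varphi(\nu(p_t,x_t))\le t\|x_1-x\|+\varphi\big(h'[\omega(h)+L\|x_1-x\|]\big).
\]
Now let $\|x_1-x\|$ tend to $hm(h)$.
\end{proof}

We say that the \emph{integral dual regularity condition} holds if
\[
 J(a):=\int_0^a\frac{K(\varepsilon(b))}{b^2}\,db<\infty\quad\text{for some }a>0. \tag{IDRC}
\]

\begin{theorem}[Aubin property of $\Sigma$]\label{thm:main}
Suppose that:
\begin{itemize}
\item[(i)] {\rm (H)} holds;
\item[(ii)] the family is $(\omega,L)$-semiconvex;
\item[(iii)] {\rm (IDRC)} holds.
\end{itemize}
Then Theorem \ref{thm:eb} and Lemma \ref{lem:ray} apply, and:
\begin{itemize}
\item[(t)] $\Sigma$ has the Aubin property around $(\bar p,\bar x)$, so it is also calm and Lipschitz l.s.c.\ there;
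\item[(tt)] if $\omega(0+)=0$, then
\[
 \Lip(\Sigma;\bar p,\bar x)=\Liplsc(\Sigma;\bar p,\bar x)=\limsup_{p\to\bar p}\frac{\dist{\bar x}{\Sigma(p)}}{\|p-\bar p\|};
\]
\item[(ttt)] if $\nu(p,\bar x)\le\ell\|p-\bar p\|$ on $\cball{\bar p}\rho$, with $\rho$ as in Lemma \ref{lem:ray}, then
\[
 \Liplsc(\Sigma;\bar p,\bar x)\le\Big(\frac\ell a+24J(2a)\Big)\exp\Big(\frac{16\,L\,J(2a)}{\omega(1)}\Big)
\]
for every $a>0$ such that $J(2a)<\infty$ and $aE(a)\le\rho\,\omega(\rho)$.
\end{itemize}
\end{theorem}

\begin{proof}
We iterate \eqref{eq:ray} along a sequence of scales adapted to the profile.

\emph{Step 1: solvability.} Fix $a$ with $J(2a)<\infty$ and put $a_k=2^{-k}a$ for $k\ge0$. By monotonicity,
\begin{equation}\label{eq:sumJ}
 \sum_{j\ge0}\frac{K(\varepsilon(a_j))}{a_j}\le2\sum_{j\ge0}\int_{a_j}^{2a_j}\frac{K(\varepsilon(b))}{b^2}\,db=2J(2a).
\end{equation}
In particular, $\varepsilon(a)<\infty$. Since $K(r)/r$ is nonincreasing, $r$ is at most a constant multiple of $K(r)$ on $[0,\varepsilon(a)]$. Hence
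\begin{equation}\label{eq:sumE}
 E(a_k)=\sum_{j\ge k}\int_{a_{j+1}}^{a_j}\frac{\varepsilon(b)}{b^2}\,db\le\sum_{j\ge k}\frac{\varepsilon(a_j)}{a_j}<\infty .
\end{equation}
So Theorem \ref{thm:eb} and Lemma \ref{lem:ray} apply.

\emph{Step 2: choice of scales.} Define $h_k$ and $w_k$ by
\[
 h_k\,\omega(h_k)=a_kE(a_k),\qquad w_k=\frac{K(a_kE(a_k))}{a_k},
\]
with $h_k=0$ if $E(a_k)=0$. The sequence $(h_k)$ is nonincreasing and tends to $0$. Moreover $E(a_k)=h_kw_k$, and $w_k=\omega(h_k)/a_k$ whenever $h_k>0$. By \eqref{eq:sumE} and \eqref{eq:K},
\[
 w_k\le\frac1{a_k}K\Big(\sum_{j\ge k}2^{j-k}\varepsilon(a_j)\Big)
 \le\frac1{a_k}\sum_{j\ge k}2^{(j-k)/2}K(\varepsilon(a_j))
 =\sum_{j\ge k}2^{-(j-k)/2}\,\frac{K(\varepsilon(a_j))}{a_j}.
\]
Since $\sum_{i\ge0}2^{-i/2}<4$, summing over $k$ and using \eqref{eq:sumJ} gives
\begin{equation}\label{eq:W}
 W:=\sum_{k\ge0}w_k\le8J(2a).
\end{equation}

\emph{Step 3: iteration.} Suppose that $0<h_0\le\rho$. Let $m$ be any quotient as in Lemma \ref{lem:ray}, and put $L'=L/\omega(1)$. Let $h>0$ belong to $[h_{k+1},h_k]$. Apply \eqref{eq:ray} between $h$ and $h_k$, and apply \eqref{eq:phi} with $a_{k+1}=a_k/2$. Since $h_k\le1$, we have $h_k\le\omega(h_k)/\omega(1)$. Therefore
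\begin{align*}
 m(h)&\le m(h_k)+\frac{2[\omega(h_k)+Lh_km(h_k)]}{a_k}+\frac{h_{k+1}w_{k+1}}h\\
 &\le(1+2L'w_k)\,m(h_k)+2w_k+w_{k+1}.
\end{align*}
The intervals $[h_{k+1},h_k]$ cover $(0,h_0]$, so induction on $k$ yields
\begin{equation}\label{eq:iter}
 m(h)\le\big(m(h_0)+3W-w_0\big)\,e^{2L'W},\qquad0<h\le h_0 .
\end{equation}

\emph{Step 4: proof of (t).} We claim that there are numbers $H_n\in(0,\rho]$ and $\theta_n\ge0$, independent of $(p,x,u)$, such that $H_n\to0$,
\begin{equation}\label{eq:almost}
 m(h)\le(1+\theta_n)\,m(H_n)+\theta_n,\qquad0<h\le H_n,
\end{equation}
and $\theta_n\to0$ if $\omega(0+)=0$.

If $E(a)>0$ for all $a>0$, let $a\downarrow0$ in Steps 2 and 3. Then $h_0$ is positive and tends to $0$, and $W\to0$ by \eqref{eq:W}. So the claim follows from \eqref{eq:iter}. If instead $E(a)=0$ for some $a>0$, then \eqref{eq:ray} and \eqref{eq:phi} give the claim with $H_n=\rho/n$ and $\theta_n=\max\{\omega(H_n),LH_n\}/a$.

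Since $m(H_1)\le\eta/H_1$, inequality \eqref{eq:almost} bounds $m$ on $(0,H_1]$ uniformly in $(p,x,u)$. This is \eqref{eq:lip} for $p,p'\in\cball{\bar p}{H_1/2}$ and $x\in\Sigma(p)\cap\cball{\bar x}\rho$.

\emph{Step 5: proof of (tt).} Only $\Lip\le\Liplsc$ needs proof. Let $\lambda>\Liplsc(\Sigma;\bar p,\bar x)$. Let $n$ be large, and let $(p,x)\in\gph\Sigma$ satisfy $\|p-\bar p\|\le H_n^2$ and $\|x-\bar x\|\le H_n^2$. Then
\[
 H_nm(H_n)\le\|x-\bar x\|+\dist{\bar x}{\Sigma(p+H_nu)}\le H_n^2+\lambda(H_n+H_n^2).
\]
The ball $\cball{\bar p}{H_n^2}$ has diameter at most $H_n$, so \eqref{eq:almost} gives
\[
 \Lip(\Sigma;\bar p,\bar x)\le(1+\theta_n)\big(\lambda+(1+\lambda)H_n\big)+\theta_n .
\]
The right-hand side tends to $\lambda$.

\emph{Step 6: proof of (ttt).} Take $(p,x)=(\bar p,\bar x)$. Theorem \ref{thm:eb}(tt) and \eqref{eq:phi} give $m(h)\le\ell/a+E(a)/h$ for $h\le\rho$. If $E(a)=0$, this suffices. Otherwise $0<h_0\le\rho$ and $m(h_0)\le\ell/a+w_0$, and the estimate follows from \eqref{eq:iter} and \eqref{eq:W}.
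\end{proof}

\begin{remark}
Under (DRC), $J$ vanishes near zero for every $\omega$. By Proposition \ref{pro:sc}, assertion (t) therefore contains \cite[Theorem 4.1]{U1} and, for normed parameters, the Aubin property in \cite[Theorem 3.4]{U1}. It also covers families with no linear error bound, such as Example \ref{ex:power} with $P=\R$, $1<n<2$ and $g\in C^{1,1}$. More generally, Remark \ref{rem:holder} shows that, for $\omega(h)=Mh^\alpha$, every uniform error bound of exponent $\gamma>1/(1+\alpha)$ implies (IDRC).
\end{remark}

\subsection{Optimality of the integral condition}

\begin{theorem}[Optimality]\label{thm:sharp}
Let $\omega$ be a modulus and let $\varepsilon_0:(0,1]\to[0,\infty)$ be nondecreasing, with
\[
 \int_0^1\frac{K(\varepsilon_0(b))}{b^2}\,db=\infty .
\]
Then there is a family with $\Pb=\X=\R$, $\Y=\R^3$ and $(\bar p,\bar x)=(0,0)$ such that:
\begin{itemize}
\item[(t)] $C$ and $A_p$ are constant, $Q(p)$ is the translate of a fixed convex set by a Lipschitz function of $p$, and the family is $(\omega,0)$-semiconvex;
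\item[(tt)] $\varepsilon(a)\le\min\{\varepsilon_0(a),a^2\}$ for all $a\in(0,1]$ and all $\delta>0$;
\item[(ttt)] $\Sigma$ has nonempty values, but it is neither Lipschitz l.s.c.\ nor calm at $(0,0)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} Put $a_k=2^{-k}$. The divergence of the integral implies that $\varepsilon_0>0$ and $\sum_kK(\varepsilon_0(a_k))/a_k=\infty$. For $k\ge1$, let $h_k$ be the largest $h\in(0,a_k]$ with $h\omega(h)\le\varepsilon_0(a_k)$, and let $t_k=\frac12\min\{a_k,\omega(h_k)\}$. We have
\[
 \omega(h_k)=\min\{\omega(a_k),K(\varepsilon_0(a_k))\},\qquad\omega(a_k)\ge\omega(1)a_k .
\]
It follows that
\begin{equation}\label{eq:tk}
 \sum_{k\ge1}\frac{t_k}{a_k}=\infty,\qquad2t_kh_k\le\min\{\varepsilon_0(a_k),a_k^2\}.
\end{equation}
Set $\lambda_0=0$ and $\lambda_k=\lambda_{k-1}+t_k/(2a_k)$. Then $\lambda_k\uparrow\infty$ and $\lambda_k\le k/4$. Define
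\[
 v(h)=\sup_{k\ge1}\,t_k\min\{1,h/h_k\}\quad(h\ge0),\qquad G(p)=\int_0^{|p|}v(h)\,dh .
\]
The function $v$ is bounded, nondecreasing and subadditive, with $v(0)=0$. It is continuous because $t_k\to0$. The two monotonicity properties of $\omega$ give $v\le\omega/2$. Hence, for $p\ne p'$,
\[
 |G'(p)-G'(p')|\le2v(|p-p'|)\le\omega(|p-p'|).
\]
Since $v\ge t_k$ on $[h_k,\infty)$, we also have
\begin{equation}\label{eq:G}
 t_kp-G(p)\le t_kh_k,\qquad\forall p\in\R .
\end{equation}

For $k\ge0$, choose positive numbers $\pi_k\to0$ with $v(\pi_k)\le a_k$. Then choose a decreasing sequence $c_k\in(0,\pi_k]$ with $2a_{k+1}c_k\le t_{k+1}h_{k+1}$. Put
\[
 f_k(p,x)=a_k(\lambda_kp-c_k-x),\qquad F=\sup_{k\ge0}f_k,
\]
and take
\[
 C(p)=\R,\qquad A_px=(0,x,0),\qquad Q(p)=\epi F-(p,0,G(p)).
\]
The function $F$ is convex and $1$-Lipschitz for the $\ell^1$-norm. By \eqref{eq:epi}, $\nu(p,x)=[F(p,x)-G(p)]_+$.

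\emph{Proof of (t).} The function $G$ is Lipschitz because $v$ is bounded. For two points of $\gph\Sigma$, convexity gives $F(p_t,x_t)\le(1-t)G(p_0)+tG(p_1)$. So \eqref{eq:taylor}, applied to $G$, yields \eqref{eq:sc} with $L=0$.

\emph{Proof of (tt).} Let $\nu(p,x)>0$ and $s(p,x)<a\le1$. Then $F(p,x)>0$. Since $f_k\to0$ locally uniformly, $F$ is the maximum of finitely many $f_k$ near $(p,x)$. Hence $s(p,x)=a_k$, where $k$ is the largest index with $f_k(p,x)=F(p,x)$. As $a_k<1$, we have $k\ge1$. From $f_{k-1}(p,x)\le f_k(p,x)$ and $a_{k-1}=2a_k$ we obtain
\[
 F(p,x)\le2f_k(p,x)-f_{k-1}(p,x)=t_kp+2a_k(c_{k-1}-c_k)\le t_kp+t_kh_k .
\]
By \eqref{eq:G} and \eqref{eq:tk}, $\nu(p,x)\le2t_kh_k\le\min\{\varepsilon_0(a),a^2\}$.

\emph{Proof of (ttt).} We have $\Sigma(p)=[g(p),\infty)$, where
\[
 g(p)=\sup_{k\ge0}\Big(\lambda_kp-c_k-\frac{G(p)}{a_k}\Big).
\]
Here $g(0)=0$. For $p\neq0$ the supremum is finite, because $G(p)>0$ and $\lambda_k\le k/4$. Since $G(\pi_k)\le a_k\pi_k$, we get $g(\pi_k)\ge(\lambda_k-2)\pi_k$. So $\Sigma$ is not Lipschitz l.s.c.\ at $(0,0)$.

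For $p<0$ and any $n$, separating the indices $k\le n$ and $k>n$ gives $g(p)\le\max\{-c_n,\lambda_np\}$. Thus $\lambda_np\in\Sigma(p)$ for all negative $p$ close to $0$, whereas $\dist{\lambda_np}{\Sigma(0)}=\lambda_n|p|$. Since $\lambda_n\to\infty$, $\Sigma$ is not calm at $(0,0)$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:sharp} together give an equivalence. Fix $\omega$, $L$ and $\varepsilon_0$, and consider all $(\omega,L)$-semiconvex families satisfying (H) and $\varepsilon\le\varepsilon_0$ on $(0,1]$. Each of the three properties (Aubin property, calmness, Lipschitz lower semicontinuity) holds throughout this class if and only if $\int_0^1K(\varepsilon_0(b))b^{-2}db<\infty$.

\begin{remark}
If $\omega(h)=h$, the proof also works with $v(h)=h/2$; the translation is then only locally Lipschitz. In this case $Q(p)=\epi F-(p,0,p^2/4)$. So the condition $\int_0\sqrt{\varepsilon(a)}\,a^{-2}da<\infty$ cannot be weakened even for polynomial dependence on the parameter.
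\end{remark}

\section{Special results at and below the threshold}

\subsection{Optimal moduli of continuity}

\begin{theorem}\label{thm:moduli}
Suppose that {\rm (H)} holds, that the family is $(\omega,L)$-semiconvex with $\omega(h)=Mh$, and that $\varepsilon(a)=O(a^q)$ as $a\downarrow0$ for some $q>1$. Then:
\begin{itemize}
\item[(t)] there is $c>0$ such that, for $(p,x)\in\gph\Sigma$ near $(\bar p,\bar x)$, $p'$ near $\bar p$ and $h=\|p-p'\|>0$,
\[
 \dist x{\Sigma(p')}\le\begin{cases}
 c\,h,&q>2,\\ c\,h\log^2h,&q=2,\\ c\,h^{q-1},&1<q<2;
 \end{cases}
\]
\item[(tt)] if $q=2$, the spaces $\Pb$ and $\X$ are finite-dimensional and $\gph\Sigma$ is semialgebraic, then $\Sigma$ has the Aubin property around $(\bar p,\bar x)$.
\end{itemize}
\end{theorem}

\begin{proof}
(t) The case $q>2$ follows from Theorem \ref{thm:main}. Let $q\le2$ and $\gamma=1-1/q$. Lemma \ref{lem:ray} applies, and by Remark \ref{rem:holder} there is $\kappa$ with $\varphi(r)\le\kappa r^\gamma$ on $[0,M+L\eta]$. Taking $h'=h/2$ in \eqref{eq:ray} gives
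\begin{equation}\label{eq:half}
 m(h/2)\le m(h)+\kappa_1h^{2\gamma-1}(1+m(h))^\gamma,\qquad\kappa_1=2\kappa(M+L)^\gamma .
\end{equation}
Every $h\in(0,\rho]$ is reached by at most $\log_2(\rho/h)$ halvings from a point of $(\rho/2,\rho]$. On that interval, $m\le2\eta/\rho$.

If $q=2$, then \eqref{eq:half} implies $\sqrt{1+m(h/2)}\le\sqrt{1+m(h)}+\kappa_1/2$. Hence $m(h)=O(\log^2h)$ as $h\downarrow0$, uniformly in $(p,x,u)$.

If $q<2$, choose $c\ge\max\{1,2\eta/\rho\}$ so large that $c+\kappa_1(2c)^\gamma\le2^{2-q}c$. The bound $m(h)\le ch^{q-2}$ holds on $(\rho/2,\rho]$. Suppose it holds at $h$. Then $1+m(h)\le2ch^{q-2}$, and since $2\gamma-1+(q-2)\gamma=q-2$, \eqref{eq:half} gives
\[
 m(h/2)\le\big(c+\kappa_1(2c)^\gamma\big)h^{q-2}\le c\,(h/2)^{q-2}.
\]
So the bound holds on $(0,\rho]$.

(tt) The estimate in (t) survives a change to Euclidean norms on $\Pb$ and $\X$. For these norms and a small fixed $r>0$, put
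\[
 \Theta(h)=\sup\{\dist x{\Sigma(p')}:\ p,p'\in\cball{\bar p}r,\ \|p-p'\|\le h,\ x\in\Sigma(p)\cap\cball{\bar x}r\}.
\]
This function is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable either vanishes for all small $h>0$ or is asymptotic to $c'h^\beta$ as $h\downarrow0$, with $c'\ne0$ and $\beta$ rational (see \cite{DM}). By (t), $\Theta(h)=O(h\log^2h)$, which forces $\beta\ge1$ in the second case. So $\Theta(h)=O(h)$, which is the Aubin property.
\end{proof}

For comparison, \eqref{eq:naive} gives only $h^{(q-1)/q}$, that is, $\sqrt h$ when $q=2$. The next two examples show that the moduli in (t) are optimal. In both of them $\Pb=\X=\R$, $(\bar p,\bar x)=(0,0)$, and
\[
 C(p)=\R,\qquad A_px=(0,x,px),\qquad Q(p)=Q_0-(p,0,0),
\]
where $Q_0\subseteq\R^3$ is closed and convex. Thus (H) holds, \eqref{eq:scF} and \eqref{eq:scA} hold with $L=1$ and any $\omega$, and $\nu(p,x)=\dist{(p,x,px)}{Q_0}$.

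\begin{example}[$1<q<2$]
Let $n=q/(q-1)$, and let $Q_0$ be the epigraph of $(p,x)\mapsto|p|^q/q+|x|^n/n$. Put $j(t)=|t|^{q-1}\operatorname{sign}t$ and write $x=j(y)$. Near the origin, \eqref{eq:epi} and Young's inequality give
\[
 \nu(p,x)=\frac{|p|^q}q+\frac{|x|^n}n-px=\int_y^p(j(t)-j(y))\,dt\le2|p-y|^q,\qquad s(p,x)=|p-y| .
\]
Hence $\varepsilon(a)\le2a^q$ for small $\delta$, while $\Sigma(p)=\{|p|^{q-1}\operatorname{sign}p\}$ for small $p$.
\end{example}

\begin{example}[$q=2$]
Let $I=[-\frac1{10},\frac1{10}]$ and
\[
 \xi(p)=\int_0^p\log^2|t|\,dt,\qquad Q_0=\operatorname{conv}\{(p,\xi(p),p\,\xi(p)):\ p\in I\}.
\]
We show that $\Sigma(p)=\{\xi(p)\}$ on $I$ and that $\varepsilon(a)=O(a^2)$. Since $\xi(p)\ge p\log^2p$ for small $p>0$, the factor $\log^2h$ cannot be improved, and semialgebraicity cannot be dropped in (tt).

Fix $p_0\in I$ and put $\xi_0=\xi(p_0)$. For $\sigma\in(0,\frac15]$ let $\Lambda(\sigma)=-\log\max\{|p_0|,\sigma\}\ge1$. Given $p\in I\setminus\{p_0\}$, put
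\[
 \sigma=|p-p_0|,\qquad R=\max\{|p|,|p_0|\},\qquad\mu=\Big(\frac{\xi(p)-\xi_0}{p-p_0}\Big)^{1/2}\ge1 .
\]
The number $\mu$ is the quadratic mean of $\log(1/R)+\log(R/|t|)$ over the segment between $p_0$ and $p$. We have $\int_0^R\log^2(R/t)\,dt=2R$. So the mean of $\log^2(R/|t|)$ over the segment is at most $2$ if $\sigma\le R$, by monotonicity, and at most $4R/\sigma\le4$ otherwise. Hence $0\le\mu-\log(1/R)\le2$. Since $R/2\le\max\{|p_0|,\sigma\}\le2R$, it follows that $|\mu-\Lambda(\sigma)|\le3$.

Given $r\in(0,\frac15]$, choose $\sigma_0\in(0,\frac15]$ with $\sigma_0\Lambda(\sigma_0)=r$, and put $\Lambda_0=\Lambda(\sigma_0)$. Then $r\Lambda_0^2\le\sigma_0\log^3(1/\sigma_0)\le2$. Let $y=\sigma/\sigma_0$ and $l=3+|\log y|$. As $|\Lambda(\sigma)-\Lambda_0|\le|\log y|$, we have $|\mu-\Lambda_0|\le l$. Therefore $\mu+\Lambda_0\le(2+l)\Lambda_0$ and $\Lambda_0\le(1+l)\mu$. This gives
\begin{align*}
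 r\,|\xi(p)-\xi_0-\Lambda_0^2(p-p_0)|&=r\sigma|\mu^2-\Lambda_0^2|\le r^2\,y\,l\,(2+l),\\
 (p-p_0)(\xi(p)-\xi_0)+r^2&=\sigma^2\mu^2+r^2\ge r^2\big(1+y^2(1+l)^{-2}\big).
\end{align*}
The quotient of the two right-hand sides is a continuous function of $y>0$ which tends to $0$ at $0$ and at $\infty$. So it is bounded by an absolute constant $c_0>0$. Hence both functions
\[
 \Gamma_\pm(p,x)=\pm r\,[x-\xi_0-\Lambda_0^2(p-p_0)]-c_0(p-p_0)(x-\xi_0)-c_0r^2
\]
are nonpositive on the graph of $\xi$ over $I$.

Regard $\Gamma_\pm$ as affine functions of $(p,x,px)$. They are nonpositive on $Q_0$, and their linear coefficients are bounded by an absolute constant $c_1$. Since $\Gamma_\pm(p_0,\xi_0\pm2c_0r)=c_0r^2$, we conclude that
\[
 \nu(p_0,x)\ge\frac{|x-\xi(p_0)|^2}{4c_0c_1}\qquad\text{whenever }|x-\xi(p_0)|\le\frac{2c_0}5 .
\]
The convex set $\Sigma(p_0)$ therefore equals $\{\xi(p_0)\}$, and Remark \ref{rem:holder} gives $\varepsilon(a)=O(a^2)$ for small $\delta$.
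\end{example}

\subsection{A characterization under strong convexity}

Balashov and Repov\v s \cite{BR} estimated the continuity of a nonempty intersection of moving convex sets, one of which is uniformly convex. For Lipschitz motions and a strongly convex set, the resulting modulus is $\sqrt h$. For $C^{1,1}$ dependence on $p$ one gets Lipschitz continuity, with no hypothesis on the profile.

\begin{theorem}[Lipschitz continuity from solvability]\label{thm:strong}
Suppose that:
\begin{itemize}
\item[(i)] $C(p)=C$ is a fixed bounded set, and for some $\mu>0$
\[
 \cball{\tfrac12(x_0+x_1)}{\mu\|x_1-x_0\|^2}\subseteq C,\qquad\forall x_0,x_1\in C;
\]
\item[(ii)] $Q$ and $A$ satisfy \eqref{eq:scF} and \eqref{eq:scA} near $\bar p$, with $\omega(h)=Mh$;
\item[(iii)] $\Y$ is complete and $A_{\bar p}$ is onto.
\end{itemize}
Then $\Sigma$ is Lipschitz around $\bar p$ in the Hausdorff distance if and only if $\Sigma(p)\neq\varnothing$ for all $p$ near $\bar p$.
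\end{theorem}

\begin{proof}
Necessity is clear, because $\Sigma(\bar p)\ne\varnothing$. For sufficiency, choose $\rho\in(0,1]$ such that, on $\cball{\bar p}{2\rho}$, the values of $\Sigma$ are nonempty, (ii) holds, and the operators $A_p$ are open with a common constant. The last requirement can be met by the open mapping theorem and the stability of openness under perturbations of small norm.

Fix $p\in\cball{\bar p}\rho$, $x_0\in\Sigma(p)$ and a unit vector $u$. For $h\in(0,\rho]$ let $m(h)=\dist{x_0}{\Sigma(p+hu)}/h$. Take $x_1\in\Sigma(p+hu)$, and put $z=(x_0+x_1)/2\in C$ and $p'=p+hu/2$. By \eqref{eq:Qdefect}, the boundedness of $C$ and uniform openness, there is $y\in\X$ with
\[
 A_{p'}y\in Q(p'),\qquad\|y-z\|\le r:=c\,h\,(h+\|x_1-x_0\|),
\]
where $c>0$ depends only on the data. Put $\Delta=\dist z{\Sigma(p')}<\infty$. We claim that
\begin{equation}\label{eq:two}
 \Delta\le r\ \text{ if }\ r\le\mu\|x_1-x_0\|^2,\qquad\text{and}\qquad\Delta\le r+\sqrt{r/(2\mu)}\ \text{ always}.
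\end{equation}
In the first case, (i) gives $y\in C$, so $y\in\Sigma(p')$. For the second inequality we may assume $r/2\le\mu\Delta^2$. For every $w\in\Sigma(p')$, the point $(y+w)/2$ is then within $r/2\le\mu\|z-w\|^2$ of $(z+w)/2$. So it lies in $C$, and hence in $\Sigma(p')$. Therefore $\Delta\le(r+\|z-w\|)/2$, and taking the infimum over $w$ gives $\Delta\le r$. This proves \eqref{eq:two}.

Choose $m_*$ such that $c(1+t)\le\mu t^2$ for all $t\ge m_*$. We have $hm(h/2)\le\|x_1-x_0\|+2\Delta$, and we now let $\|x_1-x_0\|$ decrease to $hm(h)$. If $m(h)\ge m_*$, the first part of \eqref{eq:two} applies to every $x_1$ and gives
\[
 1+m(h/2)\le(1+2ch)(1+m(h)).
\]
If $m(h)<m_*$, the second part gives
\[
 m(h/2)\le m^*:=m_*+2c(1+m_*)+\sqrt{2c(1+m_*)/\mu}.
\]
In both cases, passing from $h$ to $h/2$ multiplies $1+\max\{m(h),m^*\}$ by at most $1+2ch$. Iterating from $(\rho/2,\rho]$, we obtain
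\[
 1+m(h)\le e^{4c\rho}\big(1+\max\{m^*,\,2\operatorname{diam}(C)/\rho\}\big),\qquad0<h\le\rho .
\]
This bound does not depend on $p$, $x_0$ or $u$. So $\Sigma$ is Lipschitz on $\cball{\bar p}{\rho/2}$.
\end{proof}

\begin{example}
Let $C$ be the Euclidean unit disc, $A_p(x_1,x_2)=x_2$ and $Q(p)=[1-g(p),\infty)$, where $g\in C^{1,1}(\R)$ and $g(0)=0$. Condition (DRC) fails at $(0,(0,1))$, since $\Sigma(0)=\{(0,1)\}$ and $\nu(0,(t,1))=O(t^2)$. Local solvability means that $g\ge0$ near $0$, and then $\Sigma(p)$ has horizontal width $2\sqrt{2g(p)-g(p)^2}$. In this case Theorem \ref{thm:strong} reduces to the classical fact, associated with Glaeser \cite{G}, that the square root of a nonnegative $C^{1,1}$ function is locally Lipschitz.
\end{example}

\section{Conclusions}

The dual regularity condition of \cite{U1} lies at one end of a scale of integral conditions on the degeneracy profile. Local solvability is governed by $\int_0\varepsilon(a)a^{-2}da$. The Aubin property, calmness and Lipschitz lower semicontinuity are governed by $\int_0K(\varepsilon(a))a^{-2}da$. Both tests are optimal among bounds on the profile. For merely Lipschitzian data, the second test requires a linear error bound. For $C^{1,\alpha}$ data and parameters ranging over an open set, it admits tangent constraints. The nonlocal property of Lipschitz upper semicontinuity \cite[Theorem 3.5]{U1} has been treated here only in the setting of Theorem \ref{thm:strong}.

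\end{document}
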